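# Prescribing Sampling Distributions under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference from a differentially private statistic usually rests on an approximation to its sampling distribution. The approximation typically has an error of order $n^{-1/2}$, can be damaged by postprocessing, and contains unknown parameters.

In this paper, we fix the desired distribution first and then build the mechanism. We prove a converse to the Cramér–Rao bound that holds under pure differential privacy. If an analytic family of distributions has covariance exceeding the nonparametric information bound by $\gamma$, then it is the sampling distribution of an $\epsilon$-differentially private statistic, up to total variation error $\exp(-cn\gamma\min(\gamma,\epsilon)^2)$. The data need only be bounded and i.i.d. The exponent is optimal up to a factor $\log n$, and neither analyticity nor the information bound can be dropped. Applications include efficient Gaussian pivots for nonlinear parameters, chi-squared testing, logistic regression and synthetic data.

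## 1. Introduction

Differential privacy [Dwork et al., 2006] is now a common way to publish statistics about sensitive data. An analyst who wants a test or a confidence interval from such a statistic needs its sampling distribution, which reflects both the draw of the data and the privacy noise.

Wang, Kifer, Lee and Karwa [2018] gave a general recipe for approximating this distribution: replace the non-private statistic by its limit and leave the mechanism unchanged. They proved that additive noise does not increase the approximation error. They also identified two difficulties. Nonlinear postprocessing can destroy their guarantees, and the guarantees do not cover parameters estimated from the release itself.

**Example 1.1.** *Let $x_1,\dots,x_n\in[0,1]$ be i.i.d. with mean $\mu$ and variance $v$. Release $\sum_i x_i+Y$, where $Y$ is Laplace with fixed scale $1/\epsilon$. The recipe approximates this by $N(n\mu,nv)+Y$. If the third central moment is nonzero, the total variation error is at least of order $n^{-1/2}$, as one sees by comparing characteristic functions at frequency $n^{-1/2}$. Moreover, $v$ is unknown.*

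There are three ways to proceed.

**(Option 1)** Accept the approximation and estimate $v$. The error bound then says nothing about p-values below $n^{-1/2}$.

**(Option 2)** Refine the approximation by an Edgeworth expansion or a bootstrap. Under further conditions, each refinement gains a fixed power of $n$.

**(Option 3)** Change the mechanism so that it has the distribution the analyst would like to use.

We show that Option 3 is possible in great generality and costs nothing to first order. In Example 1.1, for instance, one can release an $\epsilon$-differentially private pair $(\tilde\mu,\tilde v)$ such that $\sqrt{n/\tilde v}\,(\tilde\mu-\mu)$ is within total variation distance $\exp(-cn^{7/10})$ of $N(0,1)$, while $\tilde v=v+O(n^{-1/10})$ with high probability. This holds uniformly over all distributions on $[0,1]$, discrete ones included. The same is true for regression coefficients and other nonlinear parameters.

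Our contributions are as follows.

- We show that any analytic family of distributions that satisfies the Cramér–Rao inequality with some slack is realized by a purely differentially private mechanism, up to an exponentially small error (Theorem 5.2). The family may be non-Gaussian or discrete, and may depend nonlinearly on an infinite-dimensional population mean.
- For continuous families, we show that it suffices to correct the usual plug-in statistic by a term of negligible worst-case sensitivity (Theorem 5.3). After this correction, the recipe of Wang et al. is exponentially accurate at every privacy level and under all postprocessing.
- We prove that the resulting tradeoff between variance, privacy and approximation error is optimal up to a factor $\log n$ in the exponent (Theorem 5.4).

These results describe what is statistically possible. The constants are large, and we make no claim about running time.

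Section 2 reviews related work and Section 3 fixes notation. Section 4 describes which distributions can be prescribed. Section 5 gives the construction, its guarantees and the lower bounds. Section 6 contains applications. The longer proofs are in Appendix A.

## 2. Related Work

Most private inference is asymptotic. Smith [2011] constructed asymptotically normal and efficient private estimators. Gaboardi et al. [2016], Rogers and Kifer [2017] and Wang et al. [2018] keep the privacy noise in the limiting distribution. Later work uses resampling [Ferrando et al., 2022; Pandey et al., 2026], Bayesian approximations [Awan et al., 2026], or asymptotics of the exponential mechanism [Chen et al., 2026]. Finite-sample validity is available in parametric models [Karwa and Vadhan, 2018; Awan and Slavković, 2018; Awan and Wang, 2025].

Private sampling asks for an output distributed like the input [Raskhodnikova et al., 2021]. Awan and Cai [2020] construct asymptotically efficient synthetic data, and Zare Moayedi et al. [2026] study private multi-sampling from Gaussian inputs. To our knowledge, these lines of work do not give exponentially accurate, efficient sampling distributions over a nonparametric class.

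Without privacy, the iterated bootstrap gives coverage errors of high polynomial order [Beran, 1987; Hall, 1992]. Romano and Wolf [2000] and Austern and Mackey [2022] give conservative but asymptotically efficient intervals for a bounded mean. These results concern coverage, whereas we control the entire distribution.

Our problem is a comparison of experiments in the sense of Le Cam [1964]. The closest work in method is that of Lou, Bresler and Pananjady [2024, 2025]. They transform one observation from a known location family into an observation from another family, by finding an unbiased signed kernel and replacing it with a nearby probability kernel. Their targets include Gaussians with nonlinearly transformed means, and they apply the method to converting privacy mechanisms. Their variance grows by a factor polylogarithmic in the inverse error. We also start from an unbiased signed object, but our source distribution is unknown, the variance inflation tends to zero, and sensitivity is preserved. The role of analyticity parallels the theorem of Nacu and Peres [2005] on simulating coins.

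The proofs use several classical ideas: unbiased estimation of polynomials [Halmos, 1946], the drift of Föllmer [1985], and analytic norms with a time-dependent radius, as in Foias and Temam [1989]. Noise with a Huber density has been used for privacy by Gowtham et al. [2022].

## 3. Notation and Background

### 3.1. Concepts in Privacy

Two datasets are *neighbors* if they differ in one record. A mechanism $M$ is $\epsilon$-differentially private if $\Pr(M(D)\in A)\le e^\epsilon\Pr(M(D')\in A)$ for all neighbors $D,D'$ and measurable sets $A$. We write $\mathrm{Sen}_p(f)$ for the supremum of $\|f(D)-f(D')\|_p$ over neighbors. We use three standard mechanisms.

- Adding independent Laplace noise of scale $\mathrm{Sen}_1(f)/\epsilon$ to each coordinate is $\epsilon$-differentially private [Dwork et al., 2006].
- Adding Gaussian noise of variance $\mathrm{Sen}_2(f)^2/(2\rho)$ satisfies $\rho$-zCDP [Bun and Steinke, 2016].
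- If $U$ is $a$-Lipschitz, sampling from the density proportional to $e^{-U(z-f(D))}$ is $2a\,\mathrm{Sen}_2(f)$-differentially private [McSherry and Talwar, 2007].

These facts remain true when $f$ uses an independent random seed, provided the sensitivity bound holds for every value of the seed.

### 3.2. Other Notation

Records lie in the unit ball of a separable real Hilbert space $\mathbb H$. A record may be a feature vector computed from a raw observation. Privacy is required for all datasets. For distributional statements, the records are i.i.d. from $P$, with mean $\mu=\mu(P)$ and sample mean $\bar x$. McDiarmid's inequality gives
$$\Pr(\|\bar x-\mu\|\ge n^{-1/2}+u)\le e^{-nu^2/2}.\tag{1}$$

Outputs lie in $\mathbb G$, which is either $\mathbb R^d$ with Lebesgue measure or $\mathbb Z^d$ with counting measure. The frequency domain $\hat{\mathbb G}$ is $\mathbb R^d$ or $[-\pi,\pi]^d$, respectively. We write $\hat Q$ for the characteristic function of $Q$, $d_V$ for total variation distance, and $\preceq$ for the positive semidefinite order. On $\mathbb C^d$, the norm $|\cdot|$ is Euclidean and the dot product is bilinear.

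Fix an integer $K\ge1$ and a set $\Theta$ of possible means. Let $\Omega$ be the open $1/K$-neighborhood of $\Theta$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K$ and $d$. In particular, they do not depend on the dimension of $\mathbb H$. We take the sample size to be a multiple of $b=10^4K^2$, which costs fewer than $b$ records. Throughout, $0<\gamma\le1$ and
$$L=n\gamma\min(\gamma,\epsilon)^2 .$$

## 4. Desiderata for Target Distributions

We want the output to have a prescribed law $Q_\mu$ whenever the population mean is $\mu$. As in Example 1.1, outputs are on the scale of a sum.

### 4.1. Analyticity

A smooth map $f$ from $\Omega$ to a Banach space is *$K$-analytic* if $\|D^jf(y)\|\le j!K^{j+1}$ for all $j\ge0$ and $y\in\Omega$, in the multilinear operator norm. Every continuous polynomial is $K$-analytic for large enough $K$.

**Definition 4.1.** *A* target *is a family $(Q_y)_{y\in\Theta}$ of distributions on $\mathbb G$ with the following properties.*

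**(T1)** *There is a $K$-analytic map $y\mapsto\Lambda(y,\cdot)$ into the bounded holomorphic functions on $\{\xi\in\mathbb C^d:|\xi|<1/K\}$, with $\Lambda(y,0)=0$ and $\Lambda$ real for real $\xi$, such that*
$$\int e^{\xi\cdot z}\,Q_y(dz)=e^{n\Lambda(y,\xi)}\qquad(y\in\Theta).$$

**(T2)** *For $y\in\Theta$ and $0\le\tau\le1/K$,*
$$\int_{t\in\hat{\mathbb G},\,|t|>\tau}|\hat Q_y(t)|\,dt\le Ke^{-n\gamma\tau^2/K}.$$

The function $\Lambda$ may depend on $n$ and $\gamma$. Condition (T2) is the kind of hypothesis used in local limit theorems. When $n\gamma\ge1$ and $K$ is large in terms of $d$, it holds for every Gaussian with covariance at least $n\gamma I$.

### 4.2. Compatibility with the Information Bound

Put
$$g(y)=\nabla_\xi\Lambda(y,0),\qquad V(y)=\nabla^2_\xi\Lambda(y,0),\qquad \Sigma(P)=\mathrm{Cov}_P\big(Dg(\mu)x\big).$$
Thus $Q_\mu$ has mean $ng(\mu)$ and covariance $nV(\mu)$. The matrix $\Sigma(P)$ is the delta-method covariance of $g(\bar x)$. It is also the nonparametric Cramér–Rao bound for $g(\mu)$.

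**Definition 4.2.** *A population $P$ is* admissible *for a target if $\mu\in\Theta$ and $V(\mu)\succeq\Sigma(P)+\gamma I$.*

Even without privacy, neither requirement can be removed.

**Proposition 4.3.**

1. *Let $g$ be bounded on a compact interval $J\subset(0,1)$, and let $a,v>0$. Suppose that for all large $n$, some randomized statistic of $n$ Bernoulli$(p)$ records is within total variation distance $e^{-an}$ of $N(ng(p),nv)$ for all $p\in J$. Then $g$ is real analytic on $J$.*
2. *Consider a sequence of targets with a common $\Lambda$. Suppose randomized statistics $T_n$ satisfy $d_V(T_n,Q_{\mu(P)})\to0$ uniformly over a total variation neighborhood of $P_0$ whose means lie in $\Theta$. Then $V(\mu(P_0))\succeq\Sigma(P_0)$.*

The proof is in Appendix A.1.

## 5. Recipe for Prescribed Distributions

The construction has three steps.

1. Compute an almost unbiased estimate of the target's moment generating function $e^{n\Lambda(\mu,\xi)}$.
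2. Write this estimate as $e^{H(\xi)}$. This requires showing that it has no complex zeros in a ball whose radius does not shrink with $n$.
3. Draw an output whose conditional characteristic function is almost $e^{H(it)}$ at low frequencies.

Averaging over the data then recovers the characteristic function of $Q_\mu$.

As a toy example, take scalar records and the target $N(n\mu,nv)$. Apart from a grouping of the records into blocks, our estimate is
$$H(\xi)=n\bar x\xi+\tfrac12nv\xi^2+\sum_i\log\Big(1+\frac{n\xi(x_i-\bar x)}{\Gamma}\Big),\qquad \Gamma\sim\mathrm{Gamma}(n+1,1).$$
Its second derivative at zero is about $n(v-\mathrm{Var}(x))\ge n\gamma$. The higher terms are $O(n|\xi|^3)$, so the quadratic term dominates for $|\xi|\le c\gamma$. At that frequency, a Gaussian of variance $n\gamma$ has characteristic function $e^{-c'n\gamma^3}$. This is the source of the error rate.

In general $e^{H(it)}$ is not a characteristic function. The next lemma shows that it is exponentially close to one. It also makes the draw a Lipschitz function of $H$ for every seed, which is what privacy requires.

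**Lemma 5.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $R^2\ge C_0d$. Consider holomorphic functions $F$ on $\{\xi\in\mathbb C^d:|\xi|<R\}$ that are real at real points and satisfy $F(0)=0$ and $\|F\|_\infty\le c_0R^2$. From one Brownian motion we can construct random vectors $Y(F)\in\mathbb R^d$ such that, for every path,*
$$|Y(F)-Y(\tilde F)|\le C_0\|F-\tilde F\|_\infty/R,$$
*and, for $t\in\mathbb R^d$ with $|t|\le R/16$,*
$$\big|Ee^{it\cdot Y(F)}-e^{F(it)-|t|^2/2}\big|\le e^{-c_0R^2}.$$

The proof is in Appendix A.2.

### 5.1. Guarantees

The following is our main result.

**Theorem 5.2.** *Let $(Q_y)$ be a target and suppose $L\ge C\log n$. There is an $\epsilon$-differentially private mechanism $M$ such that, for every admissible $P$,*
$$d_V\big(M(x_1,\dots,x_n),\,Q_{\mu(P)}\big)\le\exp\big(-c\,n\gamma\min(\gamma,\epsilon)^2\big).$$

Here the privacy noise is absorbed into the slack $\gamma$, and the analyst can ignore it. When $\epsilon$ is too small for this, the next theorem lets one add standard privacy noise afterwards.

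**Theorem 5.3.** *Let $(Q_y)$ be a target on $\mathbb R^d$ and suppose $n\gamma^3\ge C\log n$. Let $S$ be any statistic that equals $ng(\bar x)$ whenever $\mathrm{dist}(\bar x,\Theta)\le1/(2K)$. There is a randomized statistic $S^*$ such that*
$$\mathrm{Sen}_2(S^*-S)\le\gamma$$
*for every value of its seed, and $d_V(S^*,Q_{\mu(P)})\le e^{-cn\gamma^3}$ for every admissible $P$.*

The sensitivity of $S$ is typically of order one, so the correction increases it by a factor $1+O(\gamma)$. Both theorems are proved in Appendix A.3.

### 5.2. Limits on Accuracy

Both branches of the exponent are needed, already for a proportion.

**Theorem 5.4.** *Let the records be Bernoulli$(p)$ with $p\in\Theta=[1/5,1/4]$. Let $(Q_p)$ satisfy (T1) with $d=1$, $g(p)=p$ and $V(1/4)=3/16+\gamma$. Assume $\gamma\le c$ and $L\ge1$. For a randomized statistic $T$, put $\delta=\sup_{p\in\Theta}d_V(T,Q_p)$.*

1. *If $T$ is $\epsilon$-differentially private and $\epsilon\le c\gamma$, then $\delta\ge\exp(-Cn\gamma\epsilon^2\log n)$.*
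2. *If $Q_p=N\big(np,\,n(p(1-p)+\gamma)\big)$, then $\delta\ge\exp(-Cn\gamma^3\log n)$, whether or not $T$ is private.*

The proof is in Appendix A.4.

For the Gaussian target in part 2, the smallest error of an $\epsilon$-differentially private mechanism therefore lies between $e^{-CL\log n}$ and $e^{-cL}$, once $L\ge C\log n$. Up to logarithmic factors, the excess variance needed for error $e^{-\ell}$ is
$$\gamma\asymp\Big(\frac{\ell}{n}\Big)^{1/3}+\frac{\ell}{n\epsilon^2},$$
as long as this quantity is small.

## 6. Applications

In Sections 6.1–6.4, the parameter is $\theta=g(\mu)$ for a $K$-analytic map $g:\Omega\to\mathbb R^d$. The statements hold for every $P$ with $\mu\in\Theta$. We enlarge $K$, and hence $b$, when needed.

We use one observation twice. The matrix
$$\Sigma(P)=Dg(\mu)\,\big(E[x\otimes x]-\mu\otimes\mu\big)\,Dg(\mu)^{\top}$$
is an analytic function of the mean of the *augmented record* $(x,x\otimes x)/\sqrt2$. This record also lies in the unit ball of a Hilbert space.

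### 6.1. Noise Addition with Arbitrary Postprocessing

**Corollary 6.1.** *Let $S$ be as in Theorem 5.3 and suppose $n\gamma^3\ge C\log n$. Let $M$ add Laplace noise of scale $(\mathrm{Sen}_1(S)+\sqrt d\,\gamma)/\epsilon$, or Gaussian noise of variance $(\mathrm{Sen}_2(S)+\gamma)^2/(2\rho)$. There is a randomized statistic $S^*$ such that $M(S^*)$ satisfies $\epsilon$-differential privacy or $\rho$-zCDP, respectively, and for every measurable $\phi$,*
$$d_V\big(\phi(M(S^*)),\,\phi(M(W))\big)\le e^{-cn\gamma^3},\qquad W\sim N\big(n\theta,\,n(\Sigma(P)+\gamma I)\big).$$

*Proof.* Apply Theorem 5.3 to the augmented records, with $\Lambda=\xi\cdot g+\frac12\xi^\top(\Sigma+\gamma I)\xi$. Total variation does not increase under $M$ or $\phi$. □

Apart from the terms in $\gamma$, the law of $\phi(M(W))$ is the approximating distribution of Wang et al. [2018]. There is no restriction on $\epsilon$ or $\rho$.

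### 6.2. Confidence Regions with Unknown Covariance

**Corollary 6.2.** *Suppose $\gamma\le1/4$ and $L\ge C\log n$. There is an $\epsilon$-differentially private release $(\tilde\theta,\tilde V)$ such that*
$$d_V\Big(\big(\sqrt n\,\tilde V^{-1/2}(\tilde\theta-\theta),\,\tilde V\big),\ (Z,\tilde V)\Big)\le e^{-cL},$$
*where $Z\sim N(0,I)$ is independent of $\tilde V$. With probability at least $1-e^{-cL}$, we have $\Sigma(P)\preceq\tilde V\preceq\Sigma(P)+C\gamma I$.*

*Proof.* Split the sample into $n_1=\gamma n+O(1)$ and $n_2=n-n_1$ records. Evaluate the analytic formula for $\Sigma$ at the augmented mean of the first part. Multiply it by a Lipschitz cutoff that equals one near the possible population means. The result has sensitivity $O(1/n_1)$, so we can release it with a symmetric matrix of Laplace noise of scale $O(1/(\epsilon n_1))$. By (1), its error is at most $\gamma$ in operator norm, except with probability
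$$Ce^{-cn_1\gamma^2}+Ce^{-c\epsilon n_1\gamma}\le e^{-c'L}.$$

Add $2\gamma I$ and clip the eigenvalues to $[\gamma,\sup_P\|\Sigma(P)\|+3]$. Call the result $V_0$. Outside the exceptional event, $\Sigma+\gamma I\preceq V_0\preceq\Sigma+3\gamma I$.

Conditionally on $V_0$, apply Theorem 5.2 to the second part with target $N(n_2g(y),n_2V_0)$. Divide its output by $n_2$ to get $\tilde\theta$, and put $\tilde V=(n/n_2)V_0$. Each record enters only one private computation, so the release is $\epsilon$-differentially private. □

The estimation error in $\tilde V$ affects the width of a confidence region, but has only an exponentially small effect on its level. The reason is that the second stage makes $\tilde V/n$ the covariance of $\tilde\theta$. If $n\epsilon^2/\log n\to\infty$, we can let $\gamma\to0$ and attain the non-private efficiency bound.

### 6.3. Chi-squared Test of Independence

Let the records be one-hot encodings of the cells of an $r\times s$ table with probabilities $\pi$. Independence is equivalent to the vanishing of the polynomial
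$$g(\pi)=(\pi_{ij}-\pi_{i\bullet}\pi_{\bullet j})_{i<r,\,j<s}.$$
By Corollary 6.2, under the null hypothesis
$$d_V\big(n\,\tilde\theta^\top\tilde V^{-1}\tilde\theta,\ \chi^2_{(r-1)(s-1)}\big)\le e^{-cL}.$$
This is uniform over the unknown margins, including margins with zero entries. The test of nominal level $\alpha$ thus has size $\alpha(1+O(e^{-cL/2}))$ for every $\alpha\ge e^{-cL/2}$. Under an alternative, the statistic is noncentral chi-squared given $\tilde V$, to the same accuracy.

### 6.4. Logistic Regression and Other M-estimators

Let $B_1\subsetneq B_2$ be concentric closed balls in $\mathbb R^d$. Suppose an estimating function $\psi(z,\cdot)$ extends holomorphically, with a bound uniform in $z$, to a bounded open neighborhood $\mathcal O\subset\mathbb C^d$ of $B_2$. Consider the populations for which $E\psi(z,\cdot)$ has a root in $B_1$ and the symmetric part of its Jacobian is at least $\lambda I$ on $B_2$, for a fixed $\lambda>0$.

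Let $\mathbb H$ consist of the square-integrable holomorphic maps $\mathcal O\to\mathbb C^d$ that are real at real points. The record is a fixed multiple of $\psi(z,\cdot)$. The norm of $\mathbb H$ controls values and derivatives near $B_2$, so every $y$ close to a population mean has exactly one root $g(y)$ in $B_2$. The contraction proof of the implicit function theorem extends $g$ to a bounded holomorphic map on a complex ball of fixed radius about $y$. By Cauchy's estimates, $g$ is $K$-analytic for some $K$.

Corollary 6.2 therefore applies, with $\Sigma(P)$ equal to the sandwich covariance. This covers logistic regression with bounded covariates, a bounded coefficient vector and a design covariance bounded below. The logistic model need not be correct.

### 6.5. Synthetic Data

Consider a minimal exponential family $(P_y)$, parametrized by the mean of a sufficient statistic $x\in\mathbb G$ with $|x|\le1$. Let $\Theta$ be a compact subset of the interior of the mean space. Assume that the characteristic function $\varphi_y$ of $x$ satisfies, uniformly on $\Theta$,
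$$|\varphi_y(t)|\le e^{-a\min(|t|^2,1)}\ \text{ on }\hat{\mathbb G},\qquad \int_{\hat{\mathbb G}}|\varphi_y|^j\le A$$
for some positive $a,j,A$. Multinomials with cell probabilities bounded away from zero are an example, with one cell omitted from $x$. Here the constants may depend on the family and on $\Theta$.

**Corollary 6.3.** *If $\gamma\le1/2$ and $L\ge C\log n$, there is an $\epsilon$-differentially private mechanism that turns $n$ observations from $P_y$ into $m=\lfloor(1-\gamma)n\rfloor$ observations whose joint law is within $e^{-cL}$ of $P_y^{\otimes m}$, for every $y\in\Theta$.*

*Proof.* Let $Q_y$ be the law of the sum of $m$ sufficient statistics. The log-partition function and the inverse mean map are analytic, which gives (T1). The assumptions on $\varphi_y$ give (T2). With $\lambda=m/n$, we have $g(y)=\lambda y$ and
$$V(y)-\Sigma(P_y)=\lambda(1-\lambda)\mathrm{Cov}_y(x)\succeq c\gamma I.$$
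Apply Theorem 5.2 with slack $c\gamma$. Then draw $m$ observations from their conditional law given the released sum. By sufficiency, this law does not depend on $y$. If the sum is impossible, return arbitrary observations. □

Every statistic computed from these synthetic observations has its non-private sampling distribution at size $m$, up to an error of $e^{-cL}$.

## 7. Conclusions

Among analytic families, the Cramér–Rao inequality is the only first-order obstruction to prescribing the sampling distribution of a private statistic, provided $n\epsilon^2\gg\log n$. A vanishing amount of extra variance makes the approximation error exponentially small. The difficulties caused by postprocessing and by estimated covariances then disappear.

Three questions remain open. The upper and lower exponents differ by a factor $\log n$. Non-analytic parameters, such as quantiles, are not covered. Practical use would require a version of the construction with small constants and a fast implementation.

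## Appendix A. Proofs

For power series with nonnegative coefficients, $\ll$ denotes coefficientwise inequality.

### A.1. Proof of Proposition 4.3

For part 1, divide the statistic by $n$ and clip it at $\pm(\sup|g|+1)$. Its expectation is a polynomial in $p$ of degree at most $n$, and is exponentially close to $g$ on $J$. Bernstein's theorem states that a function with exponentially decreasing errors of uniform polynomial approximation is analytic [DeVore and Lorentz, 1993].

For part 2, let $P_n\to P_0$ in total variation. Expanding $\Lambda$ in $\xi$ shows that, under $P_n$,
$$n^{-1/2}\big(T_n-ng(\mu(P_n))\big)\Rightarrow N\big(0,V(\mu(P_0))\big).$$
So $T_n/n$ is a regular estimator. By the convolution theorem, the limiting covariance of a regular estimator is at least the covariance of the efficient influence function [van der Vaart, 1998, Theorem 25.20]. Here that function is $Dg(\mu)(x-\mu)$. Randomization can be treated as an ancillary coordinate of the observations. □

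### A.2. Proof of Lemma 5.1

Take $c_0=10^{-5}$, $m=\lfloor R^2/400\rfloor$ and $C_0\ge400$, so that $m+d\le R^2/200$. Let $\Pi$ truncate a power series to degree at most $m$.

*Step 1: polynomial estimates.* For a homogeneous polynomial $p$ of degree $j$, let $\|p\|$ be its maximum modulus on the complex unit ball. Let $j\ge1$, $|z|\le1$ and $|v|=1$. Cauchy's estimate on a disc of radius $1/j$ gives
$$|\partial_vp(z)|\le ej\|p\|,\qquad|\partial_v^2p(z)|\le2ej^2\|p\|.$$
If $v$ is real and orthogonal to $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$, then $|z+\zeta v|^2=|z|^2+|\zeta|^2$. A disc of radius $j^{-1/2}$ then gives $|\partial_v^2p(z)|\le2\sqrt e\,j\|p\|$. We can choose a real orthonormal basis with all but at most two vectors of this kind. Hence the Laplacian satisfies $\|\Delta p\|\le12j(j+d)\|p\|$.

For a polynomial $f$ with homogeneous parts $f_j$, put $[f](s)=\sum_j\|f_j\|s^j$. Then $[\nabla f\cdot\nabla\tilde f]\ll8[f]'[\tilde f]'$. If $\deg f\le m$ and $s\ge R/4$, then also
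$$\tfrac12[\Delta f](s)\le0.12R\,[f]'(s),\qquad\tfrac12[\Delta f]'(s)\le0.12R\,[f]''(s).$$

*Step 2: the drift.* In the space of real polynomials of degree at most $m$, solve
$$\dot h_u=-\tfrac12\Delta h_u-\tfrac12\Pi(\nabla h_u\cdot\nabla h_u),\qquad h_0=\Pi F.$$
Put $s_u=R/2-uR/4$ and $a_u=[h_u]'(s_u)$. Since $\|F_j\|\le\|F\|_\infty R^{-j}$, we have $a_0\le4c_0R$. By Step 1, the upper right derivative of $a_u$ is at most
$$(-0.25R+0.12R+8a_u)\,[h_u]''(s_u).$$
This is nonpositive while $a_u\le R/64$. So $a_u\le4c_0R$, and the solution exists on $[0,1]$.

Let $\tilde h$ and $\tilde a$ correspond to $\tilde F$. The upper right derivative of $[h_u-\tilde h_u](s_u)$ is at most
$$\big(-0.25R+0.12R+4(a_u+\tilde a_u)\big)\,[h_u-\tilde h_u]'(s_u)\le0.$$
Its initial value is at most $\|F-\tilde F\|_\infty$. Therefore $|h_u-\tilde h_u|\le\|F-\tilde F\|_\infty$ on $|z|\le R/4$. Taking $\tilde F=0$ gives $|h_u|\le c_0R^2$ there. On $|z|\le R/8$, Cauchy's estimates now give
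$$|\nabla h_u|\le8c_0R,\qquad\|\nabla^2h_u\|\le1,\qquad|\nabla h_u-\nabla\tilde h_u|\le8\|F-\tilde F\|_\infty/R.$$
The residual
$$\mathcal R_u=\dot h_u+\tfrac12\Delta h_u+\tfrac12\nabla h_u\cdot\nabla h_u$$
consists of the terms of degree above $m$ in $\frac12\nabla h_u\cdot\nabla h_u$. Hence $|\mathcal R_u|\le4a_u^22^{-m}\le R^22^{-m}$ on $|z|\le R/8$.

*Step 3: the random vector.* Let $\pi$ be the projection onto the real ball of radius $R/16$. For a Brownian path $B$, solve
$$Y_u=B_u+\int_0^u\nabla h_v(\pi Y_v)\,dv,$$
and put $Y(F)=Y_1$. The drift is 1-Lipschitz. Gronwall's inequality gives $|Y(F)-Y(\tilde F)|\le8e\|F-\tilde F\|_\infty/R$ for every path.

Let $\tau$ be the first time that $|Y_u|=R/16$, capped at 1. The drift is smaller than $R/32$. Doob's inequality applied to $e^{|B_u|^2/4}$ gives
$$\Pr(\tau<1)\le2^{d/2}e^{-R^2/4096}.$$

For $\xi=it$ with $|t|\le R/16$, put $Y_u^*=Y_u+(1-u)\xi$ and
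$$N_u=\exp\Big(\xi\cdot Y_u+\tfrac12(1-u)\,\xi\cdot\xi+h_u(Y^*_u)-h_u(Y_u)\Big).$$
Then $N_0=e^{\Pi F(it)-|t|^2/2}$ and $N_1=e^{it\cdot Y_1}$. Up to time $\tau$ we have $|N_u|\le e^{2c_0R^2}$, and Itô's formula gives
$$\frac{dN_u}{N_u}=\big(\mathcal R_u(Y_u^*)-\mathcal R_u(Y_u)\big)du+\big(\xi+\nabla h_u(Y_u^*)-\nabla h_u(Y_u)\big)\cdot dB_u.$$
Consequently,
$$|Ee^{it\cdot Y_1}-N_0|\le2e^{2c_0R^2}\big(R^22^{-m}+2^{d/2}e^{-R^2/4096}\big).$$
Replacing $\Pi F$ by $F$ changes $N_0$ by at most $c_0R^2e^{c_0R^2}16^{-m}$. For large $C_0$, the total error is at most $e^{-c_0R^2}$. □

### A.3. Proof of Theorems 5.2 and 5.3

We first need an intermediate result. For a complex-valued function $f$ that is smooth near a point $y\in\mathbb H$, define the majorant
$$A_f(s)=\sum_{j\ge0}\|D^jf(y)\|\,s^j/j!.$$
The product and chain rules give $A_{f\tilde f}\ll A_fA_{\tilde f}$, $A_{\partial_wf}\ll\|w\|A_f'$ and $A_{e^f}\ll e^{A_f}$. If $|f(y)|<1$, they also give $A_{\log(1+f)}\ll-\log(1-A_f)$.

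For $w=(w_1,\dots,w_k)\in\mathbb H^k$, put
$$\mathcal U_w=\prod_{i=1}^k(1+\partial_{w_i}).$$
We write $w_{-i}$ for $w$ with its $i$th entry removed.

**Lemma A.1.** *Let $s=\sum_i\|w_i\|$, and suppose that all $\|w_i\|$ and $\|\sum_iw_i\|$ are at most $\nu$. At the point $y$:*

**(a)** *$|\mathcal U_wf|\le A_f(s)$ and $|\mathcal U_wf-f|\le\nu A_f'(s)$.*

**(b)** *If $\sum_iw_i=0$, then $|\mathcal U_wf-f+\frac12\sum_i\partial_{w_i}^2f|\le\nu^2sA_f'''(s)$.*

**(c)** *Suppose $A_h'(2s)\le\alpha\le1/(2\nu)$. Then the recursion $h_0=h$, $h_i=h_{i-1}+\log(1+\partial_{w_i}h_{i-1})$ is well defined near $y$, and*
$$\mathcal U_we^h=e^{h_k},\qquad\|Dh_k\|\le\alpha,\qquad|h_k-h|\le2\alpha s.$$

*Proof.* Let $e_j(w)$ be the $j$th elementary symmetric polynomial in the commuting operators $\partial_{w_i}$. Then $\mathcal U_w=\sum_je_j(w)$ and $|e_j(w)f|\le\|D^jf\|s^j/j!$. This gives the first bound. For $j\ge2$,
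$$je_j(w)=e_1(w)e_{j-1}(w)-\sum_i\partial_{w_i}^2e_{j-2}(w_{-i}).$$
It follows that $|e_j(w)f|\le\nu\|D^jf\|s^{j-1}/(j-1)!$ for all $j\ge1$, which proves (a).

If $\sum_iw_i=0$, then $e_1=0$ and $e_2=-\frac12\sum_i\partial_{w_i}^2$. The last bound applies to each $w_{-i}$, so the identity gives $|e_j(w)f|\le\nu^2s\|D^jf\|s^{j-3}/(j-3)!$ for $j\ge3$. This proves (b).

For (c), put $s_i=2\sum_{l>i}\|w_l\|$. We show by induction that $A_{h_i}'(s_i)\le\alpha$. Write $A=A_{h_{i-1}}$. The induction hypothesis gives $\|w_i\|A'(s_i)\le1/2$, so the logarithm is defined and $A_{h_i}\ll A-\log(1-\|w_i\|A')$. Since $A'$ is convex,
$$A_{h_i}'(s_i)\le A'(s_i)+2\|w_i\|A''(s_i)\le A'(s_{i-1})\le\alpha.$$
Each step changes the value at $y$ by at most $2\alpha\|w_i\|$. Finally, $(1+\partial_{w_i})e^{h_{i-1}}=e^{h_i}$. □

We now prove both theorems. Let $S$ be as in Theorem 5.3. Steps 1–5 apply to either choice of $\mathbb G$, and assume only $n\gamma^3\ge C\log n$.

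*Step 1: the estimated cumulant generating function.* Put $r=1/(100K)$ and $k=n/b$. Let $y_1,\dots,y_k$ be the means of consecutive blocks of $b$ records. Draw $\Gamma\sim\mathrm{Gamma}(k+1,1)$ independently, and define
$$w_i=\frac{y_i-\bar x}{\Gamma},\qquad\eta(D)=\frac1k\sum_i\|y_i-\bar x\|+\mathrm{dist}(\bar x,\Theta).$$
Changing one record changes $\eta$ by at most $6/n$.

In this step assume $\Gamma\ge k/2$ and $\eta\le8r$. Then
$$\bar x\in\Omega,\qquad\sum_iw_i=0,\qquad s\le16r,\qquad\|w_i\|\le\nu:=4/k.$$
Take $h=n\Lambda(\cdot,\xi)$ and $y=\bar x$. By (T1) and the Schwarz lemma, $\|D^jh\|\le n|\xi|\,j!K^{j+2}$. Hence $A_h'(2s)\le\alpha:=Cn|\xi|$. Lemma A.1(c) therefore applies for $|\xi|\le r_0$, where $r_0>0$ is a constant. It defines $H(\xi)=h_k(\bar x)$, with
$$e^{H(\xi)}=\big(\mathcal U_we^{n\Lambda(\cdot,\xi)}\big)(\bar x).$$
The recursion shows that $H$ is holomorphic in $\xi$, real at real points, zero at the origin, and smooth in the data. Also $|H|\le Cn$.

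Move one record along a segment to a new value, in unit time, while keeping $\eta\le8r$. Then $\|\dot{\bar x}\|\le2/n$, $\sum_i\|\dot w_i\|\le8/n$ and $\sum_i\dot w_i=0$. For a fixed $f$, the time derivative of $\mathcal U_wf(\bar x)$ is
$$\partial_{\dot{\bar x}}\,\mathcal U_wf+\sum_i\partial_{\dot w_i}\,\mathcal U_{w_{-i}}f.\tag{2}$$
By Lemma A.1(c), $\mathcal U_{w_{-i}}e^h=e^{h^{(i)}}$ with $\|Dh^{(i)}\|\le\alpha$. Moreover $\mathcal U_we^h=(1+\partial_{w_i}h^{(i)})e^{h^{(i)}}$, and the first factor has modulus at least $1/2$. Dividing (2) by $\mathcal U_we^h$ gives
$$|\dot H|\le\alpha\Big(\|\dot{\bar x}\|+2\sum_i\|\dot w_i\|\Big)\le C.$$

Write $H(\xi)=\beta\cdot\xi+\frac12\xi^\top\Psi\xi+H_3(\xi)$, where $H_3$ contains the terms of degree at least three. For $|\xi|\le r_0/2$, Cauchy's estimates give
$$\|\Psi\|\le Cn,\qquad\|\dot\Psi\|\le C,\qquad|H_3|\le Cn|\xi|^3,\qquad|\dot H_3|\le C|\xi|^3.\tag{3}$$

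The linear coefficient is $\beta=n\,\mathcal U_wg(\bar x)$. Put $\beta_0=\beta-ng(\bar x)$. By (2) and $\sum_i\dot w_i=0$,
$$\dot\beta_0=n(\mathcal U_w-1)\partial_{\dot{\bar x}}g+n\sum_i(\mathcal U_{w_{-i}}-1)\partial_{\dot w_i}g.$$
Lemma A.1(a) now gives
$$|\beta_0|\le C,\qquad|\dot\beta_0|\le C/n.\tag{4}$$

To find $\Psi$, fix a real unit vector $v$ and put $f=v\cdot(g-g(\bar x))$. Expanding $e^H$ to second order gives
$$v^\top\Psi v=n\,\mathcal U_w(v^\top Vv)+n^2\,\mathcal U_w(f^2)-n^2(\mathcal U_wf)^2.$$
Apply Lemma A.1(a) to the first and third terms, and Lemma A.1(b) to the second. Since $f(\bar x)=0$, we obtain
$$\frac\Psi n=V(\bar x)-\Big(\frac k\Gamma\Big)^2\,\frac bk\sum_i\big(Dg(\bar x)(y_i-\bar x)\big)^{\otimes2}+O(1/n).\tag{5}$$

*Step 2: the correction and its sensitivity.* Let $\chi$ equal one for $\eta\le6r$, equal zero for $\eta\ge7r$, and be linear in $\eta$ in between. Set $\chi=0$ if $\Gamma<k/2$. Products with $\chi$ are read as zero when $\chi=0$. For a small constant $\kappa>0$, put
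$$\sigma^2=n\gamma/4,\qquad R=\kappa\gamma\sigma,\qquad F(\xi)=\chi H_3(\xi/\sigma).$$
Thus $R^2=\kappa^2n\gamma^3/4$. By (3), $\|F\|_\infty\le C\kappa R^2$ on $|\xi|<R$. So Lemma 5.1 applies when $\kappa$ is small and $n\gamma^3$ is large.

For a symmetric matrix $A$, put $J(A)=A+(\sigma^2-\lambda_{\min}(A))_+I$. Let $Z_R$ be the projection of an independent standard Gaussian vector onto the ball of radius $R$. Define
$$G=S+\chi\beta_0+J(\chi\Psi-2\sigma^2I)^{1/2}Z_R+\sigma Y(F).$$

Fix the seed, which consists of $\Gamma$, $Z_R$ and an independent Brownian path. Consider two neighboring datasets. If $\chi=0$ for both, they give the same value of $G-S$. Otherwise $\eta\le8r$ along the segment between them, so Step 1 applies. Since $\chi$ changes by $O(1/n)$, (3) and (4) give the following bounds.

- The term $\chi\beta_0$ changes by $O(1/n)$.
- The matrix $\chi\Psi$ changes by $O(1)$. In operator norm, $J$ is 2-Lipschitz, and the square root is $1/(2\sigma)$-Lipschitz on matrices that are at least $\sigma^2I$. So the term containing $Z_R$ changes by $O(R/\sigma)=O(\kappa\gamma)$.
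- The function $F$ changes by $O(\kappa^3\gamma^3)$. By Lemma 5.1, $\sigma Y(F)$ changes by $O(\kappa^2\gamma^2)$.

For small $\kappa$, we conclude that
$$\mathrm{Sen}_2(G-S)\le\gamma\quad\text{for every seed.}\tag{6}$$

*Step 3: typical samples.* Let $P$ be admissible. Let $\mathcal E_1$ be the event that $k^{-1}\sum_i\|y_i-\mu\|\le2r$ and $\Gamma\ge k/2$. Since $E\|y_i-\mu\|\le b^{-1/2}=r$, the Hoeffding and Chernoff inequalities give $\Pr(\mathcal E_1^c)\le2e^{-cn}$. On $\mathcal E_1$,
$$\chi=1,\qquad S=ng(\bar x),\qquad\|\bar x-\mu\|+s\le10r\le1/(4K).$$

Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which the three quantities
$$\|\bar x-\mu\|,\qquad|\Gamma/k-1|,\qquad\Big\|\frac bk\sum_i\big(Dg(\mu)(y_i-\mu)\big)^{\otimes2}-\Sigma(P)\Big\|$$
are all at most $c_1\gamma$. If the constant $c_1$ is small, then (5) and admissibility give $\Psi\succeq3\sigma^2I$ on $\mathcal E_2$. By (1) and the same two inequalities,
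$$\Pr(\mathcal E_2^c)\le Ce^{-c_2n\gamma^2},$$
where $c_2$ does not depend on $\kappa$.

*Step 4: unbiasedness.* Let $p$ be a polynomial on $\mathbb H$ of degree at most $k$, and let $a\in\mathbb H$. The expression
$$\sum_{I\subseteq\{1,\dots,k\}}\frac{(k-|I|)!}{k!}\,D^{|I|}p(a)\big[(y_i-a)_{i\in I}\big]$$
is symmetric and affine in each $y_i$. By Taylor's formula, it equals $p(y)$ when all $y_i=y$. These properties determine it, so it does not depend on $a$. Taking $a=\mu$ shows that its expectation is $p(\mu)$. Taking $a=\bar x$ and using $E\Gamma^{-j}=(k-j)!/k!$ gives
$$E\,\mathcal U_wp(\bar x)=p(\mu).\tag{7}$$

Let $\Phi=e^{n\Lambda(\cdot,it)}$. Its majorant at $\mu$ satisfies $A_\Phi(1/(2K))\le e^{Cn|t|}$. By (T1), $\Phi$ is the sum of its Taylor series $\sum_j\Phi_j$ within distance $1/(2K)$ of $\mu$, and this series may be differentiated term by term. Lemma A.1(a) gives
$$|\mathcal U_w\Phi_j(\bar x)|\le e^{Cn|t|}\big(2K(\|\bar x-\mu\|+s)\big)^j.$$

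Take $p=\sum_{j\le m}\Phi_j$, where $m=\lfloor c_3n\rfloor\le k/4$. On $\mathcal E_1$, the omitted terms contribute at most $e^{Cn|t|}2^{-m}$. On the whole sample space, $\|\bar x-\mu\|+s\le2+2k/\Gamma$, and $E(k/\Gamma)^{2m}\le4^m$. Hence $\mathcal U_wp(\bar x)$ has $L^2$ norm at most $e^{Cn|t|}C^m$. By (7) and the Cauchy–Schwarz inequality,
$$\big|E[1_{\mathcal E_1}e^{H(it)}]-\hat Q_\mu(t)\big|\le e^{Cn|t|}\big(2^{-m}+C^me^{-cn}\big).$$
Choose $c_3$ small, and then $\kappa$ small. The right side is then at most $Ce^{-c'n}$ for $|t|\le\kappa\gamma$.

Since $\beta$ is real, (3) gives $|e^{H(it)}|\le e^{Cn|t|^2}$ on $\mathcal E_1$. We may assume $C\kappa^2\le c_2/2$. We can therefore replace $\mathcal E_1$ by $\mathcal E_2$:
$$\big|E[1_{\mathcal E_2}e^{H(it)}]-\hat Q_\mu(t)\big|\le Ce^{-cn\gamma^2}\qquad(|t|\le\kappa\gamma).\tag{8}$$

*Step 5: total variation.* Let $Z'$ be another independent standard Gaussian vector, and put $\tau=\kappa\gamma/16$. On $\mathcal E_2$,
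$$G+\sigma Z'=\beta+(\Psi-2\sigma^2I)^{1/2}Z_R+\sigma Y(F)+\sigma Z'.$$
The projection defining $Z_R$ has an effect with probability at most $Ce^{-cR^2}$. By Lemma 5.1, on $\mathcal E_2$ the characteristic function of this sum, given the data and $\Gamma$, is $e^{H(it)}+O(e^{-cR^2})$ for $|t|\le\tau$. With (8), this yields
$$\big|Ee^{it\cdot(G+\sigma Z')}-\hat Q_\mu(t)\big|\le Ce^{-cn\gamma^3}\qquad(|t|\le\tau).$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density, let $f(z)=E\varphi_\sigma(z-G)$, and let $q$ be the density of $Q_\mu$ on $\mathbb G$. Apply Fourier inversion to $f$ on $\mathbb R^d$ and to $q$ on $\mathbb G$. For $|t|>\tau$, use the bound $e^{-\sigma^2|t|^2/2}$ for the first transform and (T2) for the second. This gives
$$\sup_{z\in\mathbb G}|f(z)-q(z)|\le\delta_0:=Ce^{-cn\gamma^3}.$$
The covariance of $Q_\mu$ is $O(n)$. Chebyshev's inequality gives, for $\ell\ge1$,
$$\int_{\mathbb G}(q-f)_+\le C\delta_0\ell^d+Cn/\ell^2.$$
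Take $\ell=\delta_0^{-1/(2d)}$. Since $n\gamma^3\ge C\log n$,
$$\int_{\mathbb G}(q-f)_+\le e^{-cn\gamma^3}.\tag{9}$$
For $\mathbb G=\mathbb R^d$, (6) and (9) prove Theorem 5.3 with $S^*=G+\sigma Z'$.

*Step 6: pure differential privacy.* We may replace $\epsilon$ by $\min(\epsilon,\gamma)$. Take $S=n\chi_0(\bar x)g(\bar x)$, where $\chi_0$ is a Lipschitz cutoff that equals one within $1/(2K)$ of $\Theta$ and zero beyond $3/(4K)$. By (6), $\mathrm{Sen}_2(G)\le C_1$ for every seed, for some constant $C_1\ge1$. Put $a=\epsilon/(2C_1)$ and
$$U(z)=\begin{cases}|z|^2/(2\sigma^2),&|z|\le a\sigma^2,\\ a|z|-a^2\sigma^2/2,&|z|>a\sigma^2.\end{cases}$$
The mechanism draws its output from the density on $\mathbb G$ proportional to $e^{-U(z-G)}$. Since $U$ is $a$-Lipschitz, it is $\epsilon$-differentially private.

We bound the normalizing constant. The integral of $\varphi_\sigma(z-G)$ over $\mathbb G$ is $1+O(e^{-\sigma^2})$, by Poisson summation in the lattice case. For $|z|>a\sigma^2$, we have $U(z)\ge a^2\sigma^2/4+a|z|/4$. Therefore
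$$\int_{\mathbb G}e^{-U(z-G)}\le(2\pi\sigma^2)^{d/2}\big(1+Ce^{-\sigma^2}\big)+Ca^{-d}e^{-a^2\sigma^2/4}\le(2\pi\sigma^2)^{d/2}(1+\delta_1),$$
where $\delta_1=Ce^{-cL}$. Here we used $a\le1\le a\sigma$ and $a^2\sigma^2\asymp L$.

Also $U(z)\le|z|^2/(2\sigma^2)$ everywhere. The output density is thus at least $(1-\delta_1)f$. Its distance from $Q_\mu$ is at most
$$\int_{\mathbb G}\big(q-(1-\delta_1)f\big)_+\le\delta_1+\int_{\mathbb G}(q-f)_+.$$
By (9), this proves Theorem 5.2. □

### A.4. Proof of Theorem 5.4

Let $S=\sum_ix_i$, $X=T-S$ and $\mathcal A=\{|T|\le n^2\}$. Unless marked otherwise, probabilities refer to $p=1/4$. The assumptions $\gamma\le c$ and $L\ge1$ make $n$ large. We first show that a very accurate statistic must give prescribed moments to $X$.

*Step 1: moments.* Put
$$p(u)=\frac{e^{-u}}{3+e^{-u}},\qquad\psi(u)=n\log\frac{3+e^{-u}}4+n\Lambda(p(u),u).$$
By (T1), $\psi/n$ extends to a bounded holomorphic function on a fixed disc. Since $p'(0)=-3/16$,
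$$\psi(u)=n\big(\gamma u^2/2+O(|u|^3)\big).\tag{10}$$
For $0\le u\le n^{-5}$, exponential tilting gives
$$E[e^{uX}1_{\mathcal A}]=\Big(\frac{3+e^{-u}}4\Big)^nE_{p(u)}[e^{uT}1_{\mathcal A}]=e^{\psi(u)}+O(\delta+e^{-cn^2}).$$
Here (T1) bounds the tail of $Q_{p(u)}$ beyond $n^2$.

Let $a_j=E[X^j1_{\mathcal A}]/j!$, and let $b_j$ be the Taylor coefficients of $e^\psi$. Both are $O((2n^2)^j)$. Let $m$ be even with $2\le m\le n$, and suppose
$$\delta\le n^{-6m}.\tag{11}$$
Then the polynomial $\sum_{j\le2m}(a_j-b_j)u^j$ is bounded by $C^mn^{-6m}$ on $[0,n^{-5}]$.

By Bernstein's growth inequality [DeVore and Lorentz, 1993], a polynomial of degree $N$ that is bounded by one on $[0,1]$ is bounded by $6^N$ on the unit circle. Its coefficients are then at most $6^N$. After rescaling, this gives $|a_j-b_j|\le(C/n)^m$ for $j\le m$. In particular,
$$\sum_{j\le m}|a_j-b_j|\le1/8.\tag{12}$$
In each part of the theorem, we contradict (12) for a suitable $m$.

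*Step 2: proof of part 1.* Put $s=C_2\epsilon$, where $C_2\ge2$ is chosen below. Let $m$ be the smallest even integer that is at least $n\gamma s^2$, and let $\ell=\lceil m/\epsilon\rceil$. If the constant $c$ in the theorem is small in terms of $C_2$, then $s\le1$, $m\le n$ and $\ell\le n\epsilon$. By (10), we also have $|\psi|\le m$ on $|u|\le s$. Cauchy's estimate and (12) give
$$a_ms^m\le e^m+1.\tag{13}$$

A uniform binary vector with $j$ ones can be coupled with a uniform vector with $j+\ell$ ones so that they differ in $\ell$ places. Privacy therefore gives
$$\Pr(T\in B\mid S=j+\ell)\ge e^{-\epsilon\ell}\Pr(T\in B\mid S=j).$$
Consecutive binomial probabilities have ratio $(n-i)/(3(i+1))$. So for $|j-n/4|\le n\epsilon$, we also have $\Pr(S=j+\ell)\ge e^{-C\epsilon\ell}\Pr(S=j)$, with $C$ absolute.

Take $B=\{z:|z-j|<\ell/2,\ |z|\le n^2\}$ and sum over these $j$. For an absolute constant $C_3$,
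$$\Pr(|X|\ge\ell/2,\ \mathcal A)\ge e^{-C_3m}\Pr\big(|X|<\ell/2,\ \mathcal A,\ |S-n/4|\le n\epsilon\big).$$
Since $n\epsilon^2\ge1$, Chebyshev's inequality and (11) give $\Pr(\mathcal A,\ |S-n/4|\le n\epsilon)\ge1/2$. Hence $\Pr(|X|\ge\ell/2,\ \mathcal A)\ge e^{-C_3m}/4$, and
$$a_ms^m\ge\frac{e^{-C_3m}}4\,\frac{(\ell s/2)^m}{m!}\ge\frac14\Big(\frac{C_2e^{-C_3}}2\Big)^m.$$
With $C_2=20e^{C_3}$, this contradicts (13). Thus (11) fails for some $m=O(n\gamma\epsilon^2)$.

*Step 3: proof of part 2.* For the Gaussian target, direct expansion gives
$$\psi(u)=n\big(\gamma u^2/2-u^3/64+O(|u|^4)\big).$$
Put $s=64\gamma\le1$. Since $n\gamma^3\ge1$ and $\gamma$ is small, $e^{\psi(s)}\le1/8$. On $|u|\le2s$ we have $|\psi|\le Cn\gamma^3$. By Cauchy's estimate, there is an even $m=O(n\gamma^3)$, with $m\le n$, such that $\sum_{j>m}|b_j|s^j\le1/8$. As $b_0=1$ and $b_1=0$,
$$\sum_{j=2}^mb_js^j\le-3/4.$$

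On the other hand, $\sum_{j=2}^mz^j/j!\ge0$ for every real $z$. Indeed, this polynomial vanishes to second order at zero, and its second derivative is an even-degree partial sum of $e^z$, which is positive. Hence $\sum_{j=2}^ma_js^j\ge0$, contradicting (12). Thus (11) fails for some $m=O(n\gamma^3)$. □
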